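# The Value of Dynamic Inflow Management When Many Clinics Share Their Promotion Activities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ata, Lee and Tongarlak (2023) show that a nested-threshold policy optimally deploys promotion activities for one clinic, and report savings of 29% over static promotion in an example. Mass-media activities, however, reach many clinics at once. We study their model with $n$ identical clinics that have independent Brownian noise and one common drift rate. We prove that no policy saves more than $(C^*+o(1))(\ln n)/n$ per clinic over the best constant drift rate, where $C^*$ is explicit. If the best constant rate runs some activity at fractional intensity, we construct policies that attain this bound asymptotically, including its constant. In that same case, nested-threshold policies based on the total queue length save only $O(1/n)$, a vanishing fraction of what is possible.

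## 1 Introduction

A public health agency can attract participants through mass emails, online advertising, or television and radio. Ata et al. (2023) model this decision for a single clinic. Their optimal policy switches on costlier activities as the queue shortens, and it can be much cheaper than any static policy. But an agency usually runs many clinics, and a broadcast cannot be directed at those whose queues happen to be short. We ask how much of the benefit of dynamic control survives when $n$ identical clinics with independent noise share their activities.

Let $-\gamma$ be the best static drift rate, $h$ the holding cost rate, and $\sigma^2$ the variance parameter. Theorem 1 shows that the savings per clinic from any dynamic policy are at most
$$(C^*+o(1))\,\frac{\ln n}{n},\qquad C^*=\frac{h\sigma^2}{6\sqrt2\,\pi\gamma}.$$
Suppose next that the best static policy runs an activity at fractional intensity, as it does in the example of Ata et al. Then Theorem 2 shows that this bound is sharp. Theorem 3 shows that nested thresholds on the total queue length save only $O(1/n)$. So in this case the direct extension of the one-clinic policy does not achieve the right order of savings.

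The logarithm comes from the boundary. Informally, the number of nearly empty clinics predicts idleness in the near future. Each dyadic time scale between $n^{-2/3}$ and $1$ then offers savings of order $1/n$. On shorter scales, a bounded drift cannot move the queues quickly enough.

The main technical step is a lower bound that holds for all policies and avoids the $n$-dimensional Bellman equation. We couple each queue to a statically controlled copy and show that deviating from the static rate incurs a cost along the busy periods of that copy. We then attach an explicit dual variable to each of these busy periods.

**Literature Review.** The closest work is Ata et al. (2023), which solves the case $n=1$ and builds on Ata, Harrison and Shepp (2005). Kim and Randhawa (2018) and Bergquist and Elmachtoub (2026) compare static and dynamic pricing for a single queue. Rolski (1981) shows that exogenous fluctuations in an arrival rate increase the mean workload. This suggests that static control is optimal for infinitely many clinics, but it does not cover feedback.

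Gast, Gaujal and Le Boudec (2012) study one controller acting on many finite-state objects over a finite horizon. They prove, with error bounds, that open-loop control is asymptotically optimal. Sharp rates have been studied mainly when each particle has its own control. Cardaliaguet et al. (2023) obtain the rate $1/n$ in a region where the limit problem is regular. Daudin, Delarue and Jackson (2024) and Munoz (2026) obtain slower global rates. These results do not cover a shared control with reflection. In our model, a direct central limit estimate gives only $O(n^{-1/2})$. We know of no earlier determination of the order of the savings.

We borrow several tools. The coupling estimate goes back to Tanaka (1979), and the linearized reflection map to Mandelbaum and Massey (1995). Dual variables that look into the future are familiar from Rockafellar and Wets (1976). Our filter is a Wiener–Hopf factorization, and Forde, Sánchez-Betancourt and Smith (2022) use related fractional factorizations in optimal execution.

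## 2 Model

Activity $k=1,\dots,K$ raises the drift rate by up to $\mu_k>0$, at cost $c_k$ per unit of drift, where $0<c_1<\dots<c_K$. Let $\theta_0<0$, $\theta_k=\theta_{k-1}+\mu_k$ and $A=[\theta_0,\theta_K]$. As in Ata et al. (2023), the promotion cost $c$ is continuous and convex on $A$, with $c(\theta_0)=0$ and slope $c_k$ on $(\theta_{k-1},\theta_k)$. All costs are per clinic.

Let $(B_1,\dots,B_n)$ be a standard Brownian motion with respect to a filtration $(\mathcal F_t)$. A *policy* is a progressively measurable process $\theta$ with values in $A$. The probability space may depend on the policy. The queue lengths are
$$Z_i(t)=\sigma B_i(t)+\int_0^t\theta(s)\,ds+L_i(t)\ge0,$$
where the idleness process $L_i$ is continuous, starts at zero, is nondecreasing, and increases only when $Z_i=0$.

A bar denotes an average over $i$. For $h,p>0$, let
$$J_n(\theta)=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\int_0^T\big(c(\theta(t))+h\bar Z(t)\big)dt+p\bar L(T)\Big],\qquad \beta_n^*=\inf_\theta J_n(\theta).$$
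A static policy uses a constant rate $x\in A$ with $x<0$. For every $n$, its cost is
$$\beta(x)=c(x)+\frac{h\sigma^2}{2|x|}+p|x|.$$
This strictly convex function has a unique minimizer $-\gamma$. Put $\beta^s=\beta(-\gamma)$. We call the static optimum *fractional* if $-\gamma\notin\{\theta_0,\dots,\theta_K\}$.

In the proofs we measure queue length, time and cost rate in units of $\sigma^2/(2\gamma)$, $\sigma^2/(2\gamma^2)$ and $h\sigma^2/(2\gamma)$. Then
$$\sigma^2=2,\qquad \gamma=h=1,\qquad C^*=\frac1{3\sqrt2\,\pi}.$$
Write $\theta=-1+u$, let $M=\max_{x\in A}|x+1|$, and set $u(t)=0$ for $t<0$. Optimality of the rate $-1$ gives
$$\tilde c(u):=c(-1+u)-c(-1)-(p-1)u\ge0.$$
In the fractional case, $\tilde c$ vanishes near zero.

Constants $C$ do not depend on $n$, $T$, the policy, or the period length $\tau$ introduced below. A term $O_n(1)$ stays bounded as $T\to\infty$ with $n$ fixed.

## 3 The Value of Dynamic Control

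Let $W_1,\dots,W_n$ be independent stationary reflected Brownian motions, indexed by $t\in\mathbb R$, that satisfy
$$dW_i=-dt+\sqrt2\,dB_i+d\Lambda_i,\qquad t\ge0.$$
Here $\Lambda_i$ is the idleness process of $W_i$. The paths on $(-\infty,0]$ are drawn independently of everything else and added to $\mathcal F_0$. Each $W_i(t)$ is exponential with mean one.

Put $\xi=\bar W-1$ and $\Delta_i=Z_i-W_i$. Then $d\Delta_i=u\,dt+dL_i-d\Lambda_i$. The process $L_i$ increases only when $\Delta_i\le0$, and $\Lambda_i$ only when $\Delta_i\ge0$. Hence $\Delta_i^+$ and $\Delta_i^-$ grow at rate at most $M$. Define
$$D_i(T)=\int_0^T (W_i\,dL_i+Z_i\,d\Lambda_i)=\int_0^T|\Delta_i|\,d(L_i+\Lambda_i).$$
Let $\alpha_i(t)$ be the time since the last zero of $W_i$, and define
$$\hat\Delta_i(t)=\int_{t-\alpha_i(t)}^t u(s)\,ds,\qquad R_i=\Delta_i-\hat\Delta_i .$$
Lemmas 1–3 are proved in Appendix A.

**Lemma 1.** *The following hold under any policy.*

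(a) $\mathbb E\int_0^T\Delta_i\,dt=\mathbb E\big[\int_0^TuW_i\,dt+D_i(T)-W_i(T)Z_i(T)\big]$.

(b) $D_i(T)\le\frac12W_i(0)^2+\int_0^Tu\Delta_i\,dt$, *and* $\mathbb E\int_0^T|R_i|\,dt\le \mathbb ED_i(T)+C$.

(c) *If $J_n(\theta)<\infty$, then $\mathbb E\bar Z(T_k)$ is bounded along some sequence $T_k\to\infty$. Along any such sequence, $\mathbb E[W_i(T_k)Z_i(T_k)]=o(T_k)$.*

Since $\mathbb E\bar L(T)=\mathbb E\bar Z(T)+T-\mathbb E\int_0^Tu\,dt$, part (a) shows that the expected cost on $[0,T]$ equals
$$\beta^sT+\mathbb E\Big[\int_0^T(\tilde c(u)+u\xi)\,dt+\bar D(T)\Big]+\mathbb E\big[p\bar Z(T)-\overline{WZ}(T)\big].\tag{1}$$
Thus a policy gains by correlating $u$ negatively with $\xi$, and it pays for doing so through $\bar D$.

We need some standard facts about $W_i$. Its semigroup $P_t$ is self-adjoint on $L^2(e^{-z}dz)$. For $f(z)=z-1$,
$$(f,P_tf)=\int e^{-\lambda t}\,\mathfrak m(d\lambda),\qquad \mathfrak m(d\lambda)=\frac{\sqrt{\lambda-1/4}}{\pi\lambda^3}\,1_{\{\lambda>1/4\}}\,d\lambda;\tag{2}$$
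see Abate and Whitt (1988). Moreover,
$$\|f-P_tf\|_2\le Ct^{3/4},\qquad \|f-P_tf\|_\infty\le C(\sqrt t+t).\tag{3}$$
The Laplace transform $\hat S$ of $S(s)=\mathbb P(\alpha_i(0)>s)$ satisfies
$$\frac1{\hat S(\lambda)}=\lambda+1+\int_0^\infty(1-e^{-\lambda s})\,\nu(ds),\qquad \nu(ds)=\frac{e^{-s/4}}{2\sqrt\pi\,s^{3/2}}\,ds,\tag{4}$$
and $-S'(s)=\nu(s,\infty)\le Cs^{-1/2}e^{-s/4}$. Appendix A derives (2)–(4) for completeness.

We also use the inequality of Rosenthal (1970) in the following form. For i.i.d. centered $X_i$ and $d\ge4$,
$$\|\bar X\|_d\le C_d\big(n^{-1/2}\|X_1\|_2+n^{-3/4}\|X_1\|_d\big).\tag{5}$$

### 3.1 A Lower Bound for All Policies

Fix $\tau\in(0,1]$ and put $t_j=j\tau$ and $r=e^{-\tau}$. *Period $j$* is the interval $[t_{j-1},t_j]$. Define $a_k$ and $\Gamma(k)$ by
$$(1-rz)^{3/4}=\sum_{k\ge0}a_kz^k,\qquad |1-re^{\mathrm i\omega}|^{-3/2}=\sum_{k\in\mathbb Z}\Gamma(k)e^{\mathrm ik\omega}.$$
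For $l\ge1$, let $w_l=\Gamma(l-1)-2\Gamma(l)+\Gamma(l+1)$. Since $\Gamma$ is even and decays exponentially,
$$\Gamma(k)=\sum_{l\ge1}w_l\,(l-|k|)^+.\tag{6}$$
Both the dual variables and the candidate policy are built from
$$g=\sum_{k\ge0}a_kP_{k\tau}f,\qquad v^i_j=\sum_{k\ge0}a_k\,g(W_i(t_{j-k})),\qquad y^i_{j,l}=v^i_{j+1}+\dots+v^i_{j+l}.$$
These variables are centered. We write $y_l$ for a variable with the law of $y^i_{j,l}$.

**Lemma 2.**

(a) $\|g\|_2^2=\pi^{-1}\tau^{3/2}(\ln(1/\tau)+O(1))$. *Also, $(g,P_sg)\ge\|g\|_2^2-C\tau^{3/2}$ for $s\le\tau$, and $\|g\|_d\le C_d\sqrt\tau$ for finite $d$.*

(b) $\|y_l\|_2\le C\tau^{3/4}l^{1/4}(1+l\tau)$ *and* $\|y_l\|_4\le C\tau^{1/2}l^{1/4}(1+l\tau)$.

(c) $\mathbb E\big[\sum_k\Gamma(k)v^i_{m+k}\mid\mathcal F_{t_m}\big]=f(W_i(t_m))$ *for $m\ge0$, and* $\sum_lw_l\,\mathbb Ey_l^2=\|g\|_2^2$.

Now fix $\rho\in[0,\sqrt\tau]$. Call a period *idle* for clinic $i$ if $\Lambda_i$ increases by more than $\rho$ in it. Call it *busy* if $W_i>\rho$ throughout. No period is both.

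Let $G^i_{j,l}$ be the event that periods $j$ and $j+l+1$ are idle and the $l\ge1$ periods between them are busy. We then call $(j,l)$ a *run*. Put $q_l=\mathbb P(G^i_{j,l})$.

**Lemma 3.** *We have $0<q_l\le C\sqrt\tau\,l^{-3/2}e^{-l\tau/4}$ and $0<w_l/q_l\le C/\sqrt\tau$. For every $\varepsilon>0$ there is $\eta\in(0,1)$ such that, for all small $\tau$ and all $\rho\le\eta\sqrt\tau$,*
$$\sum_l\frac{w_l^2}{q_l}\,\mathbb Ey_l^2\le(1+\varepsilon)\frac{\|g\|_2^2}{\sqrt{2\tau}},\qquad \sum_lq_l\,\mathbb Ey_l^2\le(1+\varepsilon)\sqrt{2\tau}\,\|g\|_2^2 .$$

Let $U_m=\int_{t_{m-1}}^{t_m}u\,dt$ and $X_{j,l}=U_{j+1}+\dots+U_{j+l}$. For real $x$, define
$$H(x)=\int_0^{\rho/2}(x-s)^+ds=\max_{0\le y\le\rho/2}\,(xy-y^2/2).$$
The function $H$ is nondecreasing and has Lipschitz constant $\rho/2$. The next lemma charges the policy for its net deviation during each run.

**Lemma 4.** *Under any policy, almost surely,*
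$$D_i(T)\ge\sum_{j,l\ge1:\ t_{j+l+1}\le T}1_{G^i_{j,l}}\,H(|X_{j,l}|-2M\tau).$$

**Proof.** Drop the index $i$. Consider an idle period in which $\Delta$ starts at $x$ and ends at $x'$. We claim that $D$ increases in this period by at least
$$H(|x|-M\tau)+\tfrac\rho2\,(|x'|-M\tau)^+.\tag{7}$$
Let $N$ be the increase of $L+\Lambda$ since the period began. Until $\Delta$ first vanishes, $|\Delta|\ge|x|-M\tau-N$.

Suppose $\Delta$ vanishes in the period. Integrating this bound against $dN$ gives at least $\frac12((|x|-M\tau)^+)^2\ge H(|x|-M\tau)$. Also $|x'|\le M\tau$, so (7) follows.

Otherwise $\Delta>0$ throughout the period, because $W$ visits zero. Then $\Delta\ge x'-M\tau$ throughout, and $N$ eventually exceeds $\rho$. Use the first bound while $N\le\rho/2$ and the second while $\rho/2<N\le\rho$. This gives (7) again.

Now consider a run $(j,l)$. Let $x'=\Delta(t_j)$ and $x''=\Delta(t_{j+l})$, and let $b$ be the increase of $L$ between these times. There $\Lambda$ is constant and $W>\rho$. So $x''=x'+X_{j,l}+b$, and $D$ increases by at least $\rho b$. By the properties of $H$,
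$$H(|X_{j,l}|-2M\tau)\le H(|x''|-M\tau)+\tfrac\rho2(|x'|-M\tau)^++\tfrac\rho2\,b .$$
Charge the first term to period $j+l+1$, the second to period $j$, and the third to the busy periods. Each idle period ends at most one run and starts at most one. Hence no term of (7) is used twice. ∎

**Theorem 1.** *For all parameter values,*
$$\limsup_{n\to\infty}\frac n{\ln n}\,(\beta^s-\beta_n^*)\le C^*.$$

**Proof.** Fix $\varepsilon>0$ and take $\eta$ from Lemma 3. For large $n$, set $\tau=n^{-2/3}$ and $\rho=\eta\sqrt\tau$. Define the dual variables
$$Y^i_{j,l}=\frac{w_l}{q_l}\cdot\frac1{n-1}\sum_{i'\ne i}y^{i'}_{j,l}.$$
They do not depend on the policy, and $Y^i_{j,l}$ is independent of $W_i$. By (5), Lemmas 2 and 3, and $\tau\ge1/n$,
$$\|Y^i_{j,l}\|_4\le Cn^{-1/2}(l\tau)^{1/4}(1+l\tau).\tag{8}$$
Take $y=\min(|Y|,\rho/2)$ in the definition of $H$, and use $(|Y|-\rho/2)^+\le8Y^4/\rho^3$. For $|X|\le Ml\tau$, this gives
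$$H(|X|-2M\tau)\ge-XY-\tfrac12Y^2-2M\tau|Y|-8Ml\tau\rho^{-3}Y^4.\tag{9}$$
We insert (9) into Lemma 4, average over $i$, and bound the expectation of each subtracted term.

*The quadratic term.* By independence and Lemma 3, it totals at most
$$\frac T{2\tau(n-1)}\sum_l\frac{w_l^2}{q_l}\,\mathbb Ey_l^2\le(1+\varepsilon)\frac{T\,\|g\|_2^2}{2\sqrt2\,\tau^{3/2}(n-1)}.$$

*The last two terms.* Lemma 3 gives
$$\sum_lq_l(l\tau)^{1/4}(1+l\tau)\le C\tau^{3/4},\qquad \sum_l l\,q_l(1+l\tau)^5\le C.\tag{10}$$
By independence and (8), these two terms total at most $CT(\tau^{3/4}n^{-1/2}+\rho^{-3}n^{-2})\le C_\eta T/n$.

*The linear term.* Up to $O_n(1)$, it equals $\sum_{1\le m\le T/\tau}\mathbb E[U_mF_m]$, where
$$F_m=\frac1n\sum_i\ \sum_{j,l:\ j<m\le j+l}1_{G^i_{j,l}}Y^i_{j,l}.$$
The $O_n(1)$ accounts for runs that extend beyond $[0,T]$. It is bounded because $q_l$ decays exponentially.

Write $1_{G}=q_l+(1_G-q_l)$ and use (6) to obtain
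$$F_m=\sum_k\Gamma(k)\bar v_{m+k}+\frac1{n(n-1)}\sum_{i\ne i'}\Phi_{ii'},\qquad \Phi_{ii'}=\sum_{j<m\le j+l}(1_{G^i_{j,l}}-q_l)\frac{w_l}{q_l}\,y^{i'}_{j,l}.$$
For fixed $i$ and $m$, the events in the last sum are disjoint. Conditioning on $W_{i'}$ and using (10), we get
$$\mathbb E\Phi_{ii'}^2\le\sum_l l\,q_l\,(w_l/q_l)^2\,\mathbb Ey_l^2\le C.$$
Also, $\Phi_{ii'}$ has conditional mean zero given $W_i$, and likewise given $W_{i'}$. Terms with different index sets $\{i,i'\}$ are therefore orthogonal. So the second part of $F_m$ has $L^2$ norm at most $C/n$.

The variable $U_m$ is $\mathcal F_{t_m}$-measurable and bounded by $M\tau$. Hence Lemma 2(c) yields
$$\mathbb E[U_mF_m]\le \mathbb E[U_m\xi(t_m)]+\frac{C\tau}n\le\mathbb E\int_{t_{m-1}}^{t_m}u\xi\,dt+\frac{C\tau}n.$$
The last step uses (3): for $t$ in period $m$,
$$\big\|\mathbb E[\xi(t_m)\mid\mathcal F_t]-\xi(t)\big\|_2\le C\tau^{3/4}n^{-1/2}=C/n.$$

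Combining these bounds gives
$$\mathbb E\Big[\int_0^Tu\xi\,dt+\bar D(T)\Big]\ge-T\Big[\frac{(1+\varepsilon)\|g\|_2^2}{2\sqrt2\,\tau^{3/2}(n-1)}+\frac{C_\eta}n\Big]-O_n(1).$$
By Lemma 2(a), $\|g\|_2^2/\tau^{3/2}=\frac2{3\pi}\ln n+O(1)$. For any policy of finite cost, apply (1) along the sequence of Lemma 1(c) and use $\tilde c\ge0$. Then let $n\to\infty$ and $\varepsilon\to0$. ∎

### 3.2 The Candidate Policy and Its Asymptotic Optimality

Suppose the static optimum is fractional. Choose $\varepsilon\in(0,1/2)$ so small that $[-1-\varepsilon,-1+\varepsilon]$ lies in one linear piece of $c$. Let $\tau=n^{-2/3+\varepsilon}$. In period $j\ge1$, the candidate policy uses
$$u=\max\{-\varepsilon,\min\{\varepsilon,u^0\}\},\qquad u^0=-\frac{\bar v_{j-1}}{\sqrt2\,\tau^{3/2}}.\tag{11}$$
It varies the intensity of a single activity.

The manager can compute $W_i$ from the observed queue lengths, idleness and past drift rates, together with a simulated history before time zero. The simulation is not essential. Indeed, $c$, $Z_i$ and $L_i$ are convex in $\theta$, so averaging (11) over the simulated history does not increase the cost.

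**Theorem 2.** *If the static optimum is fractional, then*
$$\lim_{n\to\infty}\frac n{\ln n}\,(\beta^s-\beta_n^*)=C^*.$$
*The policies (11) approach this limit as $n\to\infty$ and then $\varepsilon\to0$.*

**Proof.** Since $|u|\le\varepsilon$, Lemma 1(b) gives
$$(1-\varepsilon)\,\mathbb ED_i(T)\le\mathbb E\int_0^Tu\hat\Delta_i\,dt+C.$$
The drift rate is at most $-1/2$, so $\mathbb E\bar Z(T)$ is bounded. Also $\tilde c(u)=0$. By (1) and symmetry,
$$J_n(\theta)-\beta^s\le\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Big(u\xi+\frac{u\hat\Delta_1}{1-\varepsilon}\Big)dt.\tag{12}$$

*Removing the truncation.* We have $\|v^i_j\|_2=\|y_1\|_2$ and $\|v^i_j\|_d\le2\|g\|_d$. So (5) and Lemma 2 give $\|u^0\|_d\le C_dn^{-3\varepsilon/4}$ for every $d\ge4$. Taking $d$ large shows that $\|u-u^0\|_4\le C_\varepsilon/n$. Moreover,
$$u(t)\hat\Delta_1(t)=\int_0^\infty u(t)u(t-s)1_{\{\alpha_1(t)>s\}}\,ds,$$
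and $\int_0^\infty S(s)^{1/2}ds<\infty$. By Hölder's inequality, replacing $u$ by $u^0$ throughout (12) changes its right side by at most $C_\varepsilon/n$. We make this replacement. Then $U_m=-\bar v_{m-1}/\sqrt{2\tau}$ and $X_{j,l}=-\bar y_{j-1,l}/\sqrt{2\tau}$.

*The first term.* Put $V=\|g\|_2^2/(2\sqrt2\,\tau^{3/2}n)$. For $s\ge0$,
$$\mathbb E[v_0^1f(W_1(s))]=\sum_ka_k(g,P_{k\tau+s}f)=(g,P_sg).$$
By Lemma 2(a), the term $u^0\xi$ contributes at most $-2V+C/n$ to (12).

*The second term.* Take $\rho=0$. Almost surely, every period is then either idle or busy. The integral of $u^0\hat\Delta_1$ over an excursion of $W_1$ from zero is half the square of the integral of $u^0$ over that excursion.

An excursion consists of the busy periods of at most one run and at most two pieces of idle periods. Since $u^0$ is constant in period $m$, the squared integrals over the pieces of that period sum to at most $U_m^2$. The excursions straddling $0$ and $T$ contribute $O_n(1)$. Hence the long-run mean of $u^0\hat\Delta_1$ is at most
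$$\frac{1+\varepsilon}{2\tau}\sum_l\mathbb E\big[1_{G^1_{1,l}}X_{1,l}^2\big]+\frac C{\varepsilon\tau}\,\mathbb E\big[1_{\{\text{period 1 is idle}\}}U_1^2\big].\tag{13}$$
For an event $G$ determined by $W_1$, independence gives
$$\mathbb E[1_G\,\bar y_{j,l}^{\,2}]\le n^{-1}\,\mathbb P(G)\,\mathbb Ey_l^2+n^{-2}\,\mathbb P(G)^{1/2}\|y_l\|_4^2 .$$
Lemmas 2 and 3 give $\sum_lq_l^{1/2}\|y_l\|_4^2\le C\sqrt\tau$. So the first part of (13) is at most
$$(1+\varepsilon)^2V+C\tau^{-3/2}n^{-2}\le(1+\varepsilon)^2V+C/n.$$
A period is idle with probability $1-S(\tau)\le C\sqrt\tau$. The second part of (13) is therefore at most $C_\varepsilon/n$. We conclude that
$$\beta^s-J_n(\theta)\ge\Big(2-\frac{(1+\varepsilon)^2}{1-\varepsilon}\Big)V-\frac{C_\varepsilon}n .$$
By Lemma 2(a), $nV/\ln n\to(1-\frac32\varepsilon)C^*$. Let $\varepsilon\to0$ and apply Theorem 1. ∎

The hypothesis of Theorem 2 cannot be dropped.

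**Proposition 1.** *Suppose that $\beta$ has a strictly positive directional derivative at $-\gamma$ in each feasible direction. Then $\beta^s-\beta_n^*$ is exponentially small in $n$.*

**Proof.** By convexity, $\tilde c(u)\ge\kappa|u|$ for some $\kappa>0$. Equation (1) and Lemma 1(c) give $\beta^s-\beta_n^*\le M\,\mathbb E(|\xi(0)|-\kappa)^+$. Apply the Chernoff bound to $\xi(0)$, which is an average of $n$ centered exponential variables. ∎

### 3.3 Nested-Threshold Policies on the Total Queue Length

Consider policies $\theta(t)=\vartheta(\bar Z(t))$, where $\vartheta$ is nonincreasing and takes values in $\{\theta_0,\dots,\theta_K\}$. The thresholds may depend on $n$. For $n=1$, this class contains the optimal policy of Ata et al. (2023).

**Theorem 3.** *If the static optimum is fractional, there is a constant $C$ such that $J_n(\theta)\ge\beta^s-C/n$ for every $n$ and every such policy.*

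**Proof.** We may assume that $n$ is large and $J_n(\theta)\le\beta^s$. Take $T_k$ from Lemma 1(c). Write
$$\langle X\rangle=\lim_k\frac1{T_k}\,\mathbb E\int_0^{T_k}X(t)\,dt,\qquad \mathcal D=\lim_k\frac{\mathbb E\bar D(T_k)}{T_k},$$
passing to subsequences so that the limits we use exist.

*Step 1: Centering the control.* Let $\gamma'=-\langle\theta\rangle$. This is the mean idleness rate, so $\gamma'\ge0$. Jensen's inequality gives
$$J_n(\theta)\ge c(-\gamma')+p\gamma'+\langle\bar Z\rangle.$$
Lemma 1 does not use the optimality of the reference rate $-1$. After a change of units, it applies to any reference rate $-a<0$. Since $D_i\ge0$ and $\|\xi\|_2=n^{-1/2}$, it yields
$$\langle\bar Z\rangle\ge 2/a-\gamma'/a^2-C_an^{-1/2}.$$
Let $\gamma''$ be a limit point of $\gamma'$ along any sequence of such policies with $n\to\infty$. Maximizing over $a$ shows that $\gamma''>0$ and $\beta(-\gamma'')\le\beta^s$. So $\gamma''=1$.

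For large $n$, therefore, $-\gamma'$ is bounded away from zero and from every $\theta_k$. Also,
$$0\le\beta^s-J_n(\theta)\le\beta(-\gamma')-J_n(\theta)\le1/\gamma'-\langle\bar Z\rangle.$$
Change units so that $\gamma'=1$, and define $W_i$ and $u$ relative to this rate. Now $\langle u\rangle=0$ and $\kappa\le|u|\le C$ for a fixed $\kappa>0$. Put $\Sigma=-\langle u\xi\rangle$. By Lemma 1,
$$0\le1-\langle\bar Z\rangle=\Sigma-\mathcal D.\tag{14}$$
It suffices to prove that $\Sigma\le C/n$.

*Step 2: The total queue length barely moves.* The control takes both signs and is monotone in $\bar Z$. So there is $z^*$ with $\kappa|\bar Z-z^*|\le-u(\bar Z-z^*)$. Lemma 1(b) gives $\langle u\bar\Delta\rangle\ge0$, and hence
$$\kappa\langle|\bar Z-z^*|\rangle\le\Sigma-\langle u\bar\Delta\rangle\le\Sigma.$$
With (14), this gives $\langle|\bar Z-1|\rangle\le C\Sigma$. Also $\langle|\bar R|\rangle\le\mathcal D\le\Sigma$.

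Let $\Xi_t(s)=\frac1n\sum_i1_{\{\alpha_i(t)>s\}}-S(s)$ for $s\ge0$, and $\Xi_t(s)=0$ for $s<0$. Define
$$Q(t)=\int_0^\infty u(t-s)S(s)\,ds,\qquad \mathcal E(t)=\int_0^\infty u(t-s)\,\Xi_t(s)\,ds .$$
Then $\bar Z-1=\xi+\bar R+Q+\mathcal E$. Therefore
$$b:=\langle|Q+\xi|\rangle\le C\Sigma+\langle|\mathcal E|\rangle.\tag{15}$$

*Step 3: Bounding $\mathcal E$.* We use the following truncation bound. Suppose that $x\ge0$ and, uniformly in $t$, that $\|X(t)\|_2\le C$ and $\|Y(t)\|_d\le C_dn^{-x}$ for all finite $d$. Splitting at $|Y|=n^{0.01-x}$ gives
$$\langle|XY|\rangle\le n^{0.01-x}\langle|X|\rangle+Cn^{-2}.\tag{16}$$

For $\delta\le1$, let $\phi_\delta(s)=\delta^{-1}e^{-s/\delta}1_{\{s\ge0\}}$. Writing $\mathsf I$ for the unit mass at zero, define the signed measure
$$\psi_\delta=\delta^{-1}(\mathsf I-\phi_\delta)+\phi_\delta+\int_0^\infty\big(\phi_\delta-\phi_\delta(\cdot-s)\big)\,\nu(ds).$$
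By (4), its Laplace transform is $1/((1+\delta\lambda)\hat S(\lambda))$. Hence $\psi_\delta*S=\phi_\delta$. Its last two terms have total variation at most $C\delta^{-1/2}$, because $\|\phi_\delta-\phi_\delta(\cdot-s)\|_{L^1}\le2\min(1,s/\delta)$.

By (2), $\|\xi(s)-\xi(0)\|_2\le C\sqrt{s/n}$. It follows that $\|\psi_\delta*\xi\|_2\le C(n\delta)^{-1/2}$. Since $\phi_\delta*u=\psi_\delta*Q$,
$$\langle|\phi_\delta*u|\rangle\le C(n\delta)^{-1/2}+Cb/\delta.\tag{17}$$
Now write
$$\mathcal E(t)=\int_0^\infty u(t-s)\,(\Xi_t-\phi_\delta*\Xi_t)(s)\,ds+\int_0^\infty(\phi_\delta*u)(t-s)\,\Xi_t(s)\,ds .$$
The binomial variance formula and the bound on $-S'$ give
$$\int_0^\infty\mathbb E|\Xi_t(s)-\Xi_t(s-s')|\,ds\le\frac1{\sqrt n}\Big[\int_0^{s'}\!\sqrt{S(s)}\,ds+\int_0^\infty\!\sqrt{S(s)-S(s+s')}\,ds\Big]\le C\sqrt{\frac{s'}n}.$$
So the first part of $\mathcal E$ has mean absolute value at most $C\sqrt{\delta/n}$.

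For the second part, apply (16) with $x=1/2$ when $s\le n^{0.01}$. For larger $s$, use $\mathbb E|\Xi_t(s)|\le2S(s)$. With $\delta=n^{-0.4}$ and (17), we obtain
$$\langle|\mathcal E|\rangle\le Cn^{-0.7}+Cn^{-0.48}(n^{-0.3}+n^{0.4}b).$$
By (15), $b\le C\Sigma+Cn^{-0.7}$ for large $n$.

*Step 4: Bounding $\Sigma$.* Let $\tau=n^{-2/3}$, and put
$$f_0=\int P_sf\,\phi_\tau(s)\,ds,\qquad f_1=\int P_sf\,\psi_\tau(ds),\qquad \zeta=\frac1n\sum_if_1(W_i).$$
For $\lambda\ge1/4$, the Laplace transform of $\psi_\tau$ lies between $0$ and $C\min(\lambda,1/\tau)$. So (2) gives
$$(f,f_1)\le C,\qquad \|f_1\|_2\le C\tau^{-1/4}.$$
From (3) and the formula for $\psi_\tau$,
$$\|f-f_0\|_2\le C\tau^{3/4}=Cn^{-1/2},\qquad \|f_1\|_d\le C_d\tau^{-1/2}.$$
Hence $\langle\xi\zeta\rangle\le C/n$, and (5) gives $\|\zeta\|_d\le C_dn^{-1/3}$.

Since $\int S(s)P_sf_1\,ds=f_0$, the Markov property gives
$$\langle Q\zeta\rangle=\Big\langle u\cdot\frac1n\sum_if_0(W_i)\Big\rangle=-\Sigma+O(1/n).$$
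Applying (16) with $x=1/3$, we conclude that
$$\Sigma\le\langle\xi\zeta\rangle+\langle|(Q+\xi)\zeta|\rangle+\frac Cn\le\frac Cn+Cn^{0.01-1/3}\,(\Sigma+n^{-0.7}).$$
Because $0.01-1/3-0.7<-1$, this gives $\Sigma\le C/n$ for large $n$. ∎

## 4 A Numerical Example

The example of Ata et al. (2023) has
$$(\theta_0,\dots,\theta_4)=(-1.5,-1,-0.3,-0.125,2.5),\qquad (c_1,\dots,c_4)=(5,8,20,50),$$
with $\sigma=2$, $h=3$ and $p=100$. Here $\gamma=\sqrt{6/80}\approx0.274$, so the static optimum runs the third activity at fractional intensity. Its cost is $\beta^s\approx57.9$. They report a dynamic cost of $41.4$ for one clinic.

With separate promotion at each clinic, dynamic control thus saves about $16.5\,n$ in total. With shared promotion, Theorem 2 shows that the largest total savings are asymptotic to $C^*\ln n$, where $C^*\approx1.64$. By Theorem 3, the total savings from thresholds on the total queue length stay bounded.

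If $p$ is lowered to $80$, the static optimum moves to $\theta_2$. Since $c_2<80-6/0.3^2<c_3$, Proposition 1 applies, and the savings are exponentially small in $n$.

## 5 Concluding Remarks

When many identical clinics with independent noise share their promotion activities, dynamic control saves at most order $(\ln n)/n$ per clinic. In the fractional case we found the exact constant and showed that nested thresholds on the total queue length miss the logarithm.

These statements are asymptotic. We have not evaluated the lower-order terms, which may dominate for moderate $n$. If $-\gamma$ is a breakpoint at which a one-sided derivative of $\beta$ vanishes, Theorem 1 still applies, but we do not know whether it is sharp.

## A Proofs

We drop the clinic index throughout.

**Proof of Lemma 1.** Integration by parts gives
$$d(W\Delta)=(uW-\Delta)\,dt+dD+\sqrt2\,\Delta\,dB.$$
Since $|\Delta(t)|\le W(0)+Mt$, the last term has mean zero. Part (a) follows from $Z(0)=0$ and $\mathbb EW(T)^2=\mathbb EW(0)^2$.

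The first claim in (b) follows from $\frac12d(\Delta^2)=u\Delta\,dt-dD$. For the second, let $\varsigma(s)$ be the time from $s$ until the next zero of $W$. Then $\mathbb E[\varsigma(s)\mid\mathcal F_s]=W(s)$ and $\mathbb E\varsigma(s)^2<\infty$. Hence
$$\mathbb E\int_0^T\hat\Delta\,dt=\mathbb E\int_0^Tu(s)\min\{\varsigma(s),T-s\}\,ds\ge\mathbb E\int_0^TuW\,ds-C.$$
By (a), $\mathbb E\int_0^TR\,dt\le\mathbb ED(T)+C$. For $t\ge\varsigma(0)$ and $s=t-\alpha(t)$, we have $R(t)=Z(s)+L(t)-L(s)\ge0$. For earlier $t$, we have $R(t)\ge-W(0)$. So $\mathbb E\int_0^\infty R^-dt\le\mathbb E[W(0)\varsigma(0)]=2$, which proves (b).

If $J_n(\theta)<\infty$, then $\mathbb E\int_0^T\bar Z\,dt=O(T)$, so the sequence in (c) exists. At time $T$ we have $Z\le W+MT$, and therefore
$$WZ\le\sqrt T\,Z+W(W+MT)1_{\{W>\sqrt T\}}.$$
Taking expectations proves (c). ∎

**Derivation of (2)–(4).** For $s>0$, let $a=\sqrt{s+1/4}-1/2$. Then $s=a(1+a)$ and $a=\int(1-e^{-st})\,\nu(dt)$. The function
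$$\varphi(z)=\frac{z-1}s-\frac1{s^2}+\frac{e^{-az}}{sa}$$
solves $s\varphi-\varphi''+\varphi'=f$ with $\varphi'(0)=0$. Therefore
$$\int\frac{\mathfrak m(d\lambda)}{s+\lambda}=(f,\varphi)=\frac1s\Big(1-\frac1{(1+a)^2}\Big),$$
and Stieltjes inversion gives (2). The first bound in (3) follows from (2). The second follows from $|W(t)-W(0)|\le2\max_{s\le t}|\sqrt2B(s)-s|$.

By reversibility, $\alpha(0)$ has the law of $\varsigma(0)$. Its Laplace transform is $\int_0^\infty e^{-az}e^{-z}dz=1/(1+a)=a/s$, so its density is $\nu(\cdot,\infty)$. Finally, $1/\hat S(s)=(1+a)^2=s+1+a$, which is (4). ∎

**Proof of Lemma 2.** We have $a_0=1$ and $\sum_ka_k=(1-r)^{3/4}\le\tau^{3/4}$. For $k\ge1$, $-Cr^kk^{-7/4}\le a_k<0$.

(a) By the spectral theorem,
$$(g,P_sg)=\int(1-e^{-(1+\lambda)\tau})^{3/2}e^{-\lambda s}\,\mathfrak m(d\lambda).$$
The range $\lambda>1/\tau$ contributes $O(\tau^{3/2})$. For $1/4<\lambda\le1/\tau$ and $0\le s\le\tau$, the integrand with respect to $d\lambda$ equals
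$$\frac{\tau^{3/2}}{\pi\lambda}\big(1+O(\lambda^{-1}+\lambda\tau)\big).$$
This proves the first two claims. For the third, apply (3) to
$$g=(1-r)^{3/4}f+\sum_{k\ge1}|a_k|(f-P_{k\tau}f).$$

(b) Put $s=\lambda\tau$. For $|\omega|\le\pi$, the spectral density of the sequence $g(W(t_j))$ is
$$\int(1-re^{-s})^{3/2}\frac{1-e^{-2s}}{|1-e^{-s+\mathrm i\omega}|^2}\,\mathfrak m(d\lambda)\le C\tau^{3/2}\Big(1+\int_{\tau/4}^1\frac{ds}{s^2+\omega^2}\Big)\le\frac{C\tau^{3/2}}{\tau+|\omega|}.$$
Passing to $v_j$ multiplies this by $|1-re^{\mathrm i\omega}|^{3/2}\le(\tau+|\omega|)^{3/2}$. Thus
$$\mathbb Ey_l^2\le C\tau^{3/2}\int_{-\pi}^{\pi}(\tau+|\omega|)^{1/2}\min(l^2,\omega^{-2})\,d\omega\le C\tau^{3/2}(\sqrt l+l\sqrt\tau).$$

For the fourth moment, let $b_k=a_0+\dots+a_k$, with $b_k=0$ for $k<0$. For $k\ge0$ these numbers are positive and decreasing, and $b_k\le\tau^{3/4}+C(k+1)^{-3/4}$. The variable $y_{j,l}$ is a linear combination of values of $g(W)$ with coefficients $b_k-b_{k-l}$. Hence
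$$\|y_l\|_4\le2\|g\|_4\sum_{k<l}b_k\le C\sqrt\tau\,(l^{1/4}+l\tau^{3/4}).$$

(c) Let $\mathsf S$ be the forward shift in $j$. Then $v_j=(1-r\mathsf S^{-1})^{3/4}g(W(t_j))$, and
$$\sum_k\Gamma(k)\mathsf S^k=(1-r\mathsf S)^{-3/4}(1-r\mathsf S^{-1})^{-3/4}.$$
So $\sum_k\Gamma(k)v_{m+k}=(1-r\mathsf S)^{-3/4}g(W(t_m))$. Its conditional mean given $\mathcal F_{t_m}$ is the function $(1-rP_\tau)^{-3/4}g=f$, evaluated at $W(t_m)$. By (6),
$$\sum_lw_l\,\mathbb Ey_l^2=\sum_k\Gamma(k)\,\mathbb E[v_0v_k]=\mathbb E[v_0f(W(0))]=\|g\|_2^2.\qquad∎$$

**Proof of Lemma 3.** Let $\chi(x)=\mathbb P(\max_{t\le\tau}(t-\sqrt2B(t))>x)$. Given $W(t_j)=\rho+x$, the next period is idle with probability $\chi(x+2\rho)$. The same holds for the preceding period, because $W$ is reversible and $\Lambda$ is a multiple of its local time at zero. Put $t=l\tau$. The transition density of Brownian motion killed at $\rho$ gives
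$$q_l=\frac{e^{-\rho-t/4}}{\sqrt{\pi t}}\int_0^\infty\!\!\int_0^\infty\chi(x+2\rho)\chi(y+2\rho)\,e^{-\frac{x+y}2-\frac{x^2+y^2}{4t}}\sinh\frac{xy}{2t}\,dx\,dy .$$
Rescale $x$ and $y$ by $\sqrt\tau$. Note that $\chi(\sqrt\tau x)\le Ce^{-x}$ and
$$l\,e^{-(x^2+y^2)/(4l)}\sinh\frac{xy}{2l}\le \frac{xy}2.$$
By dominated convergence,
$$q_l=\sqrt\tau\,l^{-3/2}e^{-l\tau/4}\,\Psi(1/l,\tau,\rho/\sqrt\tau),\tag{18}$$
where $\Psi$ is continuous and positive on $[0,1]^3$. Its value at the origin is
$$\frac1{2\sqrt\pi}\Big(\int_0^\infty x\,\mathbb P(\sqrt2\,|B(1)|>x)\,dx\Big)^2=\frac1{2\sqrt\pi}.$$

Next, for $k\ge0$,
$$\Gamma(k)=\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{z^{k-1}\,dz}{(1-rz)^{3/4}(1-r/z)^{3/4}}=\frac1{\sqrt2\,\pi}\int_0^r\frac{x^{k-1/4}\,dx}{(r-x)^{3/4}(1-rx)^{3/4}},$$
by collapsing the contour onto $[0,r]$. Taking second differences and setting $x=rs$ gives
$$w_l=\frac{r^{l-1}}{\sqrt2\,\pi}\int_0^1s^{l-5/4}(1-s)^{-3/4}\,\frac{(1-rs)^2}{(1-r^2s)^{3/4}}\,ds .$$
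The last fraction lies between $(1-s)^{5/4}$ and $(1-s+\tau)^{5/4}$. For the lower bound, use $(1-rs)^2\ge(1-s)(1-r^2s)$. With $\mathrm B$ denoting the beta function, it follows that
$$w_l=\frac{r^{l-1}}{\sqrt2\,\pi}\,\mathrm B\big(l-\tfrac14,\tfrac32\big)\big[1+O\big(l\tau+(l\tau)^{5/4}\big)\big],\qquad \mathrm B\big(l-\tfrac14,\tfrac32\big)\sim\frac{\sqrt\pi}2\,l^{-3/2}.\tag{19}$$

Let $\kappa_l=\sqrt{2\tau}\,w_l/q_l$. Equations (18) and (19) give the bound on $q_l$ and show that $0<\kappa_l\le C$. They also provide $\eta$ such that $\kappa_l$ and $1/\kappa_l$ are at most $1+\varepsilon/2$ whenever $1/\eta\le l\le\eta/\tau$ and $\rho\le\eta\sqrt\tau$.

The two remaining claims say that $\sum_l\kappa_l^{\pm1}w_l\,\mathbb Ey_l^2\le(1+\varepsilon)\|g\|_2^2$. By Lemma 2(c), the terms with $1/\eta\le l\le\eta/\tau$ sum to at most $(1+\varepsilon/2)\|g\|_2^2$. By (18) and Lemma 2(b), every term is at most $C\tau^{3/2}l^{-1}e^{-l\tau/4}(1+l\tau)^2$. The other terms therefore sum to at most $C_\eta\tau^{3/2}$. By Lemma 2(a), this is less than $\frac\varepsilon2\|g\|_2^2$ for small $\tau$. ∎
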